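# Tight Makespan Bounds for Package-Exchange Robot Routing on a Leash

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the package-exchange robot-routing problem (PERR), $k$ robots move on a graph and may swap places. We ask how the makespan depends on how far a robot may be pulled from its own prescribed shortest path. Suppose the paths have length at most $l\ge2$, and each robot must stay within distance $r\ge1$ of a point moving forward along its path. We prove that the worst-case optimal makespan over all connected graphs is
$$\Theta\!\left(k+l+\frac{k\min\{k,l\}}{r}\right).$$
The upper bound comes from two algorithms. Trail has $r=1$ and makespan at most $\min\{\mathrm{SIC}+k,\ l+42k^2\}$, where SIC is the sum of the path lengths. Courier handles larger $r$, giving $O(k+l+\min\{\mathrm{SIC},k^2\}/r)$. The lower bound holds on trees.

## 1. Statement of the Leashed Routing Problem

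Let $G$ be a finite connected graph with $n$ vertices. Robots $1,\dots,k$ have distinct starts $s_i$ and distinct goals $g_i$. In a timestep, each robot waits or moves to a neighboring vertex, and no two robots may end on the same vertex. Swaps across an edge and rotations around a cycle are allowed. The makespan of a solution is the number of timesteps it takes to bring every robot to its goal.

Each robot comes with a shortest path $P_i$ from $s_i$ to $g_i$. We write $l$ for an upper bound on the lengths of these paths, and SIC for the sum of their lengths. A robot with $s_i=g_i$ is *parked*.

**Definition (leash).** A solution has *leash* $r$ if every robot $i$ can be given a *shadow*: a vertex of $P_i$ that depends on the time, begins at $s_i$, ends at $g_i$, never moves backward along $P_i$, and is always within distance $r$ of the robot.

Leash $0$ can be impossible, for instance when one robot's path runs through a parked robot. Let $W(k,l,r)$ be the supremum, over all graphs and instances with at most $k$ robots and paths of length at most $l$, of the least makespan of a solution with leash $r$.

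**Theorem 1.** *For all integers $k\ge1$, $l\ge2$ and $r\ge1$,*
$$W(k,l,r)=\Theta\!\left(k+l+\frac{k\min\{k,l\}}{r}\right).$$
*The lower bound holds on trees, even if the robots need only stay within distance $r$ of their paths.*

All implied constants in this paper are absolute.

## 2. Applications and Earlier Work

A package may have to stay near an approved route, and a delivered package should not be carried across the warehouse to make room for others. The leash expresses both requirements.

PERR was introduced by Ma et al. (2016). They showed that it is always solvable and that the makespan is NP-hard to approximate within any factor below $4/3$. Drain (2018) analyzed two algorithms.

- *Restriction to individual paths* (RIP) advances the robots along shortest paths and has makespan $O(\mathrm{SIC}+k^2)$. Its *bully swaps* push a robot away from its goal, and the analysis does not keep that robot within any fixed distance of its original path.
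- *Bubbletree* abandons the paths and routes on a tree. It has makespan $O(n)$, and a variant has makespan $O(\mathrm{diam}\cdot\log k+k)$.

Drain leaves open whether some version of RIP has a linear makespan. This suggests our question: can robots really be restricted to their individual paths, up to a small error, and what does that cost?

Other work is close in spirit. Husár et al. (2022) speed up pathfinding solvers by pruning the graph to a neighborhood of the shortest paths. Bentert et al. (2026) study the bound $\mathrm{SIC}+1$ in a model where robots are absent before they start and after they finish, so that nobody has to be pushed aside. Demaine et al. (2019) obtain makespan $O(l)$ on rectangular grids by exchanging robots between neighboring tiles, and our districts play the part of their tiles. We know of no earlier worst-case trade-off between makespan and deviation.

Trail improves the guarantee of RIP to $\min\{\mathrm{SIC}+k,\ l+42k^2\}$ with the smallest possible leash. Courier turns a longer leash into a proportional speedup. Our bounds involving SIC hold for arbitrary simple paths, while those involving $k^2$ use that the paths are shortest.

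## 3. The Trail Algorithm

Trail moves one robot at a time and lets it push everyone in its way back by one edge. When the line of pushed robots closes into a loop, one rotation sends them home. This is loop erasure as in Wilson (1996), and the two moves resemble those of Miltzow et al. (2016) for token swapping.

**Definition (relay).** Among the robots that are not parked, say that $j$ *succeeds* $i$ if $g_i=s_j$. This splits them into chains and cycles, called *open* and *closed relays*.

Basic Trail handles the relays one after another. Number the robots of a relay $1,\dots,m$, so that $g_i=s_{i+1}$ for $i<m$. The algorithm maintains a simple path $w_0,\dots,w_h$, the *trail*, which initially consists of $w_0=s_1$.

**Algorithm 1: basic Trail on one relay.** For $i=1,\dots,m$, make robot $i$ the *leader* and do the following.

1. While the leader is not at $g_i$, let $v$ be the next vertex of $P_i$.
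   - If $v$ is not on the trail, move the leader to $v$ and move the robot on $v$, if any, to $w_h$. Append $v$ to the trail.
   - If $v=w_j$, move the leader to $w_j$ and move every robot on $w_j,\dots,w_{h-1}$ one edge forward along the trail. Cut the trail back to $w_0,\dots,w_j$.
2. If $i<m$, swap robots $i$ and $i+1$.
3. If $i=m$ and the relay is open, move every robot on $w_0,\dots,w_{h-2}$ one edge forward along the trail.

When the paths are long, we want many robots to move at once. The following notion prepares for that.

**Definition (separated).** The *terminals* of robot $i$ are $s_i$ and $g_i$. An instance is *separated* if no two robots share a terminal.

**Algorithm 2: Trail with leaps, for separated instances.** Each robot has a delay $\delta_i\ge0$, chosen in Section 4. It is *active* in round $t$ if $t>\delta_i$ and it has not reached its goal. In each round $t=1,2,\dots$, do the following.

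1. Call an active robot *blocked* if its next vertex is occupied, is a terminal of another robot, or is the next vertex of another active robot.
2. Advance all unblocked active robots by one edge, simultaneously.
3. One at a time, let each blocked robot *leap* to the first vertex ahead on its path that is empty and is not a terminal of another robot. Perform the leap by basic Trail, treating all other robots as parked.

A leap always has a destination, because no robot ever comes to rest on the goal of another.

## 4. Proofs of Completeness and Makespan for Trail

**Lemma 2.** *Basic Trail has leash $1$. Its makespan is at most $\mathrm{SIC}$ plus the number of robots that are not parked.*

*Proof.* The shadow of the leader is its position. The shadow of any other robot is its goal if it has already led, and its start otherwise. These other shadows are distinct, and none is at $w_0$. We claim the following invariant:

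> The leader is on $w_h$. Another robot whose shadow is $w_j$, with $1\le j\le h$, is on $w_{j-1}$. Every remaining robot is on its shadow.

In the first case of Step 1, the robot on $v$ has shadow $v$ and moves to the trail vertex preceding $v$. In the second case, the robots with shadows $w_{j+1},\dots,w_h$ return to their shadows, and the leader takes the vacated vertex $w_j$. Both moves are legal and preserve the invariant.

In Step 2 we have $w_h=s_{i+1}\ne w_0$, so robot $i+1$ is on $w_{h-1}$. The swap is therefore legal, and the invariant holds with the new leader.

If the relay is closed, the last leader ends on $w_0$. Then $h=0$ and every robot is on its shadow. If the relay is open, no other shadow is at $w_h=g_m$, so $w_{h-1}$ is empty. Step 3 is then legal and returns every robot to its shadow.

Each leader uses one timestep per edge of its path, and at most one more. ∎

**Lemma 3.** *The paths can be cut into prefixes and suffixes so that the prefixes form an instance with lengths at most $2k-1$, and the suffixes form a separated instance.*

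*Proof.* Cut each path of length less than $2k$ at its goal. Cut each other path at one of its first $2k$ vertices that is neither a goal nor an earlier cut point. At most $2k-1$ vertices are excluded, so this is possible. The cut points are distinct, and none is the goal of another robot. ∎

Solutions with leash $r$ for the two parts concatenate to a solution with leash $r$.

**Lemma 4.** *On a separated instance, the delays can be chosen so that Trail with leaps has leash $1$ and makespan at most $l+40k^2$.*

*Proof.* Let $\pi_i(v)$ be the distance from $s_i$ to a vertex $v$ of $P_i$. For common vertices $u,v$ of $P_i$ and $P_j$,
$$|\pi_i(u)-\pi_i(v)|=d(u,v)=|\pi_j(u)-\pi_j(v)|.$$
So on the common vertices, either $\pi_i-\pi_j$ is a constant $e_{ij}$, or else $\pi_i+\pi_j$ is constant. These are Drain's *parallel* and *antiparallel* paths.

Choose the delays one at a time, as in direct routing (Busch et al. 2006), so that every intersecting parallel pair satisfies
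$$|e_{ij}+\delta_i-\delta_j|>8k+1. \tag{1}$$
Each earlier robot excludes at most $16k+3$ values, so we can take all $\delta_i\le16k^2$.

Call $v$ an *obstacle* for robot $i$ if $i$ is blocked with next vertex $v$, or leaps over $v$. Fewer than $2k$ obstacles are terminals of other robots. Any other obstacle, met in round $t$, is *caused* by a robot $j$ that is active in round $t$. It is the position of $j$ before that round, the next vertex of $j$, or the position of $j$ after that round.

Suppose $P_j$ is antiparallel to $P_i$, with $\pi_i+\pi_j=e$. Let $S(t)$ be the total distance covered along their paths by the two robots after round $t$. If $j$ causes an obstacle for $i$ in round $t$, then $S(t-1)\le e\le S(t)$. The function $S$ never decreases, and it increases whenever both robots are active. So this happens in at most two rounds, and $j$ causes at most six obstacles for $i$. Thus each robot has at most $8k$ obstacles apart from those caused by parallel robots.

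Suppose that some obstacle is caused by a parallel robot. Consider the first one, a vertex $v$ met by $i$ in round $t$ and caused by $j$. An active robot advances at least one edge per round, and at most one additional edge per obstacle. Therefore
$$0\le\pi_i(v)-(t-\delta_i)\le8k,\qquad -1\le\pi_j(v)-(t-\delta_j)\le8k.$$
Subtracting contradicts (1). So every robot has at most $8k$ obstacles in all.

A leap of length $h$ accounts for at least $\max\{1,h-1\}$ obstacles. By Lemma 2 it has leash $1$ and takes at most $h+1$ timesteps, which is at most three per obstacle. The leaps thus take at most $24k^2$ timesteps. There are at most $l+16k^2$ rounds, each using one further timestep. ∎

**Theorem 5.** *Every instance has a solution with leash $1$ and makespan at most $\min\{\mathrm{SIC}+k,\ l+42k^2\}$, computable in polynomial time.*

*Proof.* The first bound is Lemma 2. For the second, apply Lemma 3. Route the prefixes by Lemma 2 in at most $2k^2$ timesteps, and the suffixes by Lemma 4. ∎

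## 5. The Courier Algorithm

### 5.1. Comparison with Packet Routing

In packet routing, a packet can wait in a buffer. PERR has no buffers, and every vertex may be occupied. Courier makes room by lending robots to neighboring regions of the graph.

Place a *blank* on each empty vertex, and call robots and blanks *items*. A timestep is then a permutation of the items in which each robot moves at most one edge, while blanks may go anywhere. A *swap step* exchanges the items along the edges of a matching. We use three known results.

**Fact A** (Alon, Chung and Graham 1994). Any permutation of the items on a connected graph with $m$ vertices can be performed in at most $3m$ swap steps.

**Fact B** (Leighton, Maggs and Rao 1994). There is an absolute integer constant $\beta\ge1$ with the following property. Suppose each of several jobs is a sequence of at most $D$ distinct machines, and each machine occurs in at most $C$ jobs. Then there is a schedule of $O(C+D)$ rounds in which:

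- each job visits its machines in order, at most one per round;
- each machine is visited by at most one job per round;
- at any time, each machine is the most recently visited machine of at most $\beta$ unfinished jobs.

This is their theorem on routing with constant-size queues, applied to one node with a loop for each machine. See also Rothvoß (2013, Section 4).

**Fact C** (König's edge-coloring theorem). A directed multigraph in which every node has equal in- and out-degree, at most $m$, splits into at most $m$ families, each consisting of node-disjoint directed cycles.

### 5.2. Courier Overview

A connected graph with at least $K$ vertices can be partitioned into connected sets, each with at least $K$ vertices and induced diameter at most $3K$. To see this, take a maximal family of disjoint connected $K$-sets. Each remaining component has fewer than $K$ vertices, and we attach it to one adjacent member of the family.

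Fix an integer $p$ with $1\le p\le k$, and put $q=3p$. We use this partition twice.

**Definition (cells and districts).** Partition $G$ with $K=\kappa:=2\beta+5$, and call the parts *cells*. Let $H$ be the graph obtained by contracting the cells. Partition $H$ with $K=3q$, and call the parts *districts*.

We also regard a district $Q$ as a set of vertices of $G$, of size $|Q|\ge3\kappa q$. It induces a connected subgraph of diameter at most $\Delta=O(q)$. Two districts are adjacent if an edge joins them.

If $G$ or $H$ is too small to be partitioned, then $G$ has diameter $O(q)$. In that case Lemma 7 below solves the instance in $O(k+q)$ timesteps with leash $O(q)$, which suffices for all our bounds. We assume from now on that the districts exist.

Courier first schedules the shadows, which may collide, and then makes the robots follow them.

**Definition (plan).** A *plan* moves the shadows forward from the starts to the goals in a sequence of *phases*, subject to two conditions.

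- **(P1)** In a phase, each shadow advances at most $q$ edges. Each district meets at most $q$ of the subpaths traversed by the shadows that move.
- **(P2)** Between phases, the *overflow* is at most $q$, where the overflow is
$$\sum_Q\max\{0,\ \#\{\text{shadows in }Q\}-|Q|\}.$$

**Lemma 6 (Main Simulation Lemma).** *A plan with $N$ phases yields a solution with leash $O(q)$ and makespan $O(q(N+1)+k)$.*

## 6. Proof of the Main Simulation Lemma

We need five lemmas. The first uses a pipelining argument like the one behind bubbletree.

**Lemma 7 (placing).** *In a connected graph of diameter at most $d$, any $m$ items can be sent to prescribed distinct vertices in $O(m+d)$ swap steps. The other items may be permuted.*

*Proof.* Fix a rooted breadth-first tree, and number the chosen items by nondecreasing depth. From time $2j$ on, item $j$ climbs one edge per step by swapping. It *settles* permanently once it is at the root or its parent vertex holds a settled item.

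The depths of two climbing items differ by at least $2$, so their swaps are disjoint. A climbing item does not disturb an item that has yet to start, since the latter is at least as deep. After at most $2m+d$ steps, the chosen items occupy a connected set $X$ containing the root.

The same procedure, started from the prescribed vertices, would lead to a connected set $Y$ containing the root. Apply Fact A on $X\cup Y$ to put the chosen items in the right places in $Y$. Then run the second procedure backward. ∎

In each cell, designate $\kappa$ vertices as *slots*. Two of them are *shelves*, and the other $2\beta+3$ are *berths*.

**Definition (cell move).** A *cell move* permutes the items on the slots so that each robot stays in its cell or goes to an adjacent cell. It fixes all items not on slots.

**Lemma 8.** *A cell move takes $O(1)$ timesteps.*

*Proof.* Draw an arc between cells for each item that changes cell. Give each arc an exit vertex in its old cell and an entry vertex in its new cell. These are the ends of an edge if the item is a robot, and are arbitrary if it is a blank. In each cell, choose a connected set of $O(\kappa^2)$ vertices containing all its slots, exits and entries. We work inside these sets.

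Split the arcs into at most $\kappa$ families by Fact C, and handle the families in turn. In each cell on a cycle of the current family, bring the departing item to its exit by Fact A, and choose a simple path from the entry to the exit. In one timestep, advance all items on these paths by one edge, sending the item on each exit to the next entry.

After the last family, each set holds the correct items. Fact A puts them on the correct vertices. ∎

The next two operations move items between districts, and both draw their items from the shelves. During an operation, an item on a shelf is *fresh* if it has been on the shelves of its current district since the operation began. Otherwise it is *stale*. A *trade at cell $c$* removes a fresh item from the shelves of the district and adds a stale one. It raises the number of stale items in $c$ by one, and leaves that number unchanged in the other cells of the district.

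**Lemma 9 (restocking).** *Suppose every cell of a district has a fresh item, a trade occurs there, and the district has had at most $3q$ trades including this one. Then one cell move, permuting only the shelf items of the district, again gives every cell a fresh item.*

*Proof.* Suppose the trade leaves $c_0$ with two stale items. There are at most as many stale items as cells, so some cell of the district has two fresh items. Let $c_0,\dots,c_h$ be a shortest path within the district to such a cell. Each interior cell has one item of each kind. For all $j<h$ simultaneously, exchange a stale item of $c_j$ with a fresh item of $c_{j+1}$. ∎

All districts can restock at once. Moreover, the permutations of slots used in an operation will be fixed in advance. So for each trade, we know on which shelf the item it removes stood at the beginning. By Lemma 7, applied in all districts at once, $O(q)$ preliminary swap steps put any chosen items of the district on these shelves. We call this *loading*.

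**Lemma 10 (hopping).** *Assign each robot to its current district or an adjacent one, with at most $|Q|$ robots assigned to each district $Q$. Suppose at most $3q$ robots leave and at most $3q$ enter each district. Then the robots can reach their assigned districts in $O(q)$ timesteps.*

*Proof.* A district with a net gain of $g$ robots contains at least $g$ blanks. Send these blanks to the districts with a net loss, so that every district sends and receives the same number of items. That number is at most $3q$. Split the transfers into at most $3q$ families by Fact C, and handle the families in turn.

In each district on a cycle of the family, choose an entry cell, an exit cell, and a simple path of cells between them inside the district. When the transferred item is a robot, choose the exit cell adjacent to the next entry cell. In one cell move, pass a fresh item from each cell of the path to the next, and from each exit cell to the next entry cell. This is a trade at each entry cell. Then restock.

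Each family takes $O(1)$ timesteps. Only fresh items leave a district, so loading ensures that exactly the intended items are transferred. ∎

The next lemma moves robots over longer distances. It undoes unwanted motion by replaying it backward, as in Push and Swap (Luna and Bekris 2011).

**Lemma 11 (jumping).** *Let some robots be* protected, *at most $2q$ in each district. Let some of the protected robots be* jumpers. *Each jumper has a walk of length at most $2\Delta+q+1$ from its position to a different district, its* target. *Suppose each district meets at most $2q$ of the walks. Then in $O(q)$ timesteps we can arrange the following.*

1. *Every jumper ends in its target.*
2. *Every other protected robot ends in its original district.*
3. *Every unprotected robot ends in its original district or an adjacent one. At most $2q$ of them leave, and at most $2q$ enter, each district.*

*Proof.* Give each jumper a *route*: a simple path of $O(q)$ cells that runs from its target back to its current district, and meets only districts met by its walk. Each district has at least $3q$ cells and is connected in $H$ with diameter $O(q)$. So we can make the first cells of the routes distinct, and also the last cells.

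For a given route, let $Q_0$ be the target. Given $Q_j$, let $c_j$ be the last cell of the route in $Q_j$. If the route continues after $c_j$, let $Q_{j+1}$ be the district of the next cell. This produces distinct districts $Q_0,\dots,Q_h$, with consecutive ones adjacent. The last one, $Q_h$, contains the jumper.

Regard both cells and districts as machines. The job of a route lists its cells in order, with $Q_j$ inserted just after $c_j$. Each job has $O(q)$ distinct machines, and each machine occurs in at most $2q$ jobs. Take the schedule of $O(q)$ rounds given by Fact B.

Each job is performed by a *courier*, a marker that sits on a berth and carries the item there. It starts in the first cell of its route.

- When the job visits its next cell, the courier's item is exchanged with the item on an unmarked berth of that cell, and the marker moves with it.
- When the job visits $Q_j$, the courier exchanges its item for a fresh item on a shelf of $c_j$. This is a trade, and we then restock.

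A cell contains at most one courier that has not started and at most one that has finished. It contains at most $2\beta$ others, since their most recent machine is the cell or its district. So an unmarked berth is always available. In one round, at most one courier enters each cell and at most one trade occurs in each district. A round therefore takes three cell moves. Each district has at most $2q$ trades in all, so Lemma 9 applies throughout.

When all jobs have finished, replay the exchanges between berths in reverse order, with no trades. Each courier returns to its first berth with the last item it picked up. Berth items that were never carried by a courier return to their original berths. The net effect of one courier is as follows:

- the item it started with stays in $Q_0$;
- for $j<h$, the item it picked up in $Q_j$ ends in $Q_{j+1}$;
- the item it picked up in $Q_h$ ends in $Q_0$.

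All other items end in their original districts. Load the shelves so that each courier picks up its jumper in $Q_h$, and an unprotected item in every other trade. There are enough unprotected items, because $|Q|\ge4q$. ∎

*Proof of the Main Simulation Lemma.* Call a robot *displaced* if it is not in the district of its shadow. For each displaced robot, draw an arc from its district to that of its shadow. We maintain the following invariant between phases:

> Every arc joins adjacent districts, and each district has in-degree and out-degree at most $q$.

Initially there are no arcs. To simulate a phase, protect all displaced robots and all robots whose shadows move. By the invariant and (P1), each district contains at most $2q$ protected robots.

A robot is a jumper if its shadow moves and the robot is not already in the district of its new shadow. Its walk goes to its old shadow, using only its own district and the district of that shadow. The walk then follows the robot's path to the new shadow. Each district meets at most $q$ of the traversed subpaths and contains at most $q$ displaced robots, so it meets at most $2q$ walks.

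Apply Lemma 11 and advance the shadows. Every arc still joins adjacent districts, and all in- and out-degrees are at most $3q$.

Next, compute a new assignment of robots to districts by applying two rules for as long as possible.

- If the arcs contain a directed cycle, assign the robots of that cycle to the districts of their shadows, and delete their arcs.
- If an arc enters a district $Q$ that has fewer than $|Q|$ assigned robots, assign its robot to $Q$, and delete the arc.

Both rules respect the sizes of the districts. Each robot is reassigned at most once, so Lemma 10 carries out the final assignment.

The remaining arcs form an acyclic multigraph, and every district with an entering arc is full. For a full district $Q$,
$$\operatorname{indeg}(Q)-\operatorname{outdeg}(Q)=\#\{\text{shadows in }Q\}-|Q|.$$
Hence $\sum_Q\max\{0,\operatorname{indeg}(Q)-\operatorname{outdeg}(Q)\}$ is at most the overflow, which is at most $q$. An acyclic multigraph decomposes into that many simple directed paths. So the invariant is restored.

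A phase takes $O(q)$ timesteps, and each robot begins it within distance $2\Delta+1$ of its shadow. The leash is therefore $O(q)$.

After the last phase the overflow is zero, so no arcs remain. Lemma 7, applied within all districts at once, brings the robots to their goals in $O(k+q)$ more timesteps. ∎

## 7. Courier Makespan Analysis

It remains to construct plans. Both constructions divide the robots into $p$ teams.

### 7.1. Many Robots

**Lemma 12.** *Every instance has a plan with $O(1+(k+l+\mathrm{SIC}/p)/q)$ phases.*

*Proof.* List the robots that are not parked, relay by relay, with each relay in order. Cut the list into at most $p$ consecutive teams, each with total path length at most $\mathrm{SIC}/p+l$. Each team moves its shadows one after another, by one edge per *tick*. The teams work simultaneously.

At any time, at most $p$ shadows are in the interiors of their paths. Two of the remaining shadows coincide only if a robot has finished and its successor has not started. There are two ways this can happen.

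- The successor is next in the list. Then the robot is the last one to have finished in its team, which gives at most $p$ cases.
- The robot is the last of a closed relay, and the first has not started. Then the relay is divided between teams, which gives at most $p-1$ cases.

Deleting at most $3p=q$ shadows thus leaves them all distinct. This proves (P2).

End a phase after $q$ ticks, or as soon as at least $p$ robots have finished during it. At most $2p$ robots finish in a phase, and at most $p$ others move. This proves (P1). The number of phases is at most $(\mathrm{SIC}/p+l)/q+k/p+1$. ∎

### 7.2. Long Paths

**Lemma 13.** *Every separated instance has a plan with $O(1+l/q+k^2/q^2)$ phases.*

*Proof.* Divide the robots into $p$ teams of at most $k'=\lceil k/p\rceil$ robots. Cut each nontrivial path into at most $l'=\lceil l/q\rceil$ *segments* of length $q$, the last possibly shorter. Call two segments *close* if they meet a common district.

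The districts met by one segment form a set of diameter at most $q+2\Delta=O(q)$. A shortest path visits such a set only within a subpath of length $O(q)$. So there is an absolute integer constant $\gamma$ with the following property: each segment is close to at most $\gamma$ segments of any one path, and each district meets at most $\gamma$ segments of any one path.

Call a district *crowded* if it contains more than $q$ terminals. There are at most $2k/q\le k'$ crowded districts. Call a segment *slow* if it meets a crowded district, and *fast* otherwise. Each path has at most $\gamma k'$ slow segments.

*Fast segments.* Consider one team. Shadow $i$ will traverse its $j$th fast segment in round $\delta_i+j$. An *encounter* is a pair of close fast segments, belonging to different robots of the team, that are traversed in the same round. Choose the delays one at a time so that:

1. each new robot adds at most $k'$ encounters;
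2. no district meets three of the team's fast segments in one round.

There are at most $\gamma l'k'$ close pairs consisting of a segment of the new robot and a segment of an earlier one. Each pair is an encounter for at most one value of the new delay. So condition 1 excludes at most $\gamma l'$ values.

A violation of condition 2 consists of an existing encounter and a new segment close to both of its members, all in the same round. There are at most $k'^2$ existing encounters, and each excludes at most $\gamma$ values. We can therefore take $0\le\delta_i\le\gamma(l'+k'^2)$.

*Slow segments.* Each round is one phase of the team. In the gap after round $\delta_i+j$, shadow $i$ traverses the run of slow segments that follows its $j$th fast segment. Here $j=0$ refers to the run at the beginning of its path. The runs in a gap are performed one after another, one segment per phase, while the rest of the team waits. The team uses $O(l'+k'^2)$ phases in all.

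Between two phases in the gap after round $t$, at most one shadow of the team is in the middle of a run. Every other shadow is in one of three places:

- on one of its own terminals;
- at the end of the fast segment it traversed in round $t$;
- at the start of the fast segment it will traverse in round $t+1$.

Consider the shadows of the team that are not on their own terminals. By condition 2, at most five of them lie in any district. At most one lies in the union of the crowded districts.

Now run all teams simultaneously, phase by phase. In a phase, each district meets at most $2p\le q$ traversed segments, which proves (P1). The instance is separated, so shadows on their own terminals are distinct. An uncrowded district $Q$ therefore holds at most $q+5p\le|Q|$ shadows, and the crowded districts have total overflow at most $p$. This proves (P2). Finally, $k'\le2k/p$, which gives the stated number of phases. ∎

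**Theorem 14.** *For every integer $r\ge1$, every instance has a solution with leash $r$ and makespan*
$$O\!\left(k+l+\frac{\min\{\mathrm{SIC},k^2\}}{r}\right).$$

*Proof.* Let $A$ be an absolute constant such that the constructions above have leash at most $Ap$. If $r<A$, use Theorem 5. Otherwise take $p=\min\{k,\lfloor r/A\rfloor\}$.

Lemmas 6 and 12 give makespan $O(k+l+\mathrm{SIC}/p)$. For the other bound, apply Lemma 3. The prefixes have total length at most $2k^2$, so the bound just proved routes them in $O(k+k^2/p)$ timesteps. Lemmas 6 and 13 route the suffixes in $O(k+l+k^2/p)$ timesteps.

If $p=k$, then $\mathrm{SIC}/p\le l$ and $k^2/p=k$. Otherwise $p\ge r/(2A)$. The theorem follows in both cases. ∎

The schedule in Fact B can be found by a randomized polynomial-time algorithm (Leighton, Maggs and Richa 1999). All other steps of Courier take deterministic polynomial time.

## 8. Comparison with a Lower Bound

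**Lemma 15.** *For all $a,m,r\ge1$, there is an instance on a tree with $2a+m$ vertices, $a+m$ robots, and paths of length at most $m+1$, with the following property. Every solution that keeps each robot within distance $r$ of its path has makespan at least $\max\{a,\ am/(2r)\}$.*

*Proof.* Take a corridor $u_1,\dots,u_m$ with a robot parked on every vertex. Attach $a$ leaves to $u_1$ and another $a$ leaves to $u_m$. Send $a$ travelers from the first set of leaves to the second.

The robot parked on $u_j$ can leave the corridor only if $j\le r$ or $j\ge m+1-r$. So at most $2r$ travelers are in the corridor at any time. Each traveler is in the corridor at $m$ or more different times, so the makespan $T$ satisfies $2rT\ge am$. The travelers also visit $u_1$ at distinct times, so $T\ge a$. ∎

*Proof of Theorem 1.* The upper bound is Theorem 14, since $\mathrm{SIC}\le kl$.

A single robot on a path gives $W\ge l$, which settles the case $k=1$. For $k\ge2$, apply Lemma 15 with
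$$a=\lceil k/2\rceil,\qquad m=\min\{\lfloor k/2\rfloor,\ l-1\}\ge\tfrac13\min\{k,l\}.$$
This gives $W\ge k/2$ and $W\ge k\min\{k,l\}/(12r)$. ∎

**Corollary 16.** *Over connected graphs with at most $n$ vertices, where $n\ge3$, the worst-case optimal makespan with leash $r\ge1$ is $\Theta(n+n^2/r)$.*

*Proof.* Use Theorem 14 with $k,l\le n$, and Lemma 15 with $a=m=\lfloor n/3\rfloor$. ∎

## 9. Discussion

In terms of $n$, the guarantees of RIP and bubbletree are $O(n^2)$ and $O(n)$. Corollary 16 identifies these as the two ends of a single trade-off. The quadratic bound can be met while no robot strays more than one edge. On the other hand, any algorithm with makespan $O(n)$, including any future optimization of RIP, must sometimes carry a robot a distance $\Omega(n)$ from its path.

More generally, Theorem 1 shows that the leash needed to guarantee makespan $O(k+l)$ has order $\max\{1,\min\{l,k^2/l\}\}$. In particular, leash $1$ is enough when $l\ge k^2$.

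Our bounds are tight in the worst case, but they need not be tight on each instance. Suppose each vertex lies on at most $C\ge2$ paths. Lemma 15 shows that $\Omega(Cl/r)$ timesteps can be necessary. We do not know whether $O(C+l+Cl/r)$ timesteps always suffice, however many robots there are. We have not implemented either algorithm, and the constants in Courier are large.
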